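\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,algorithm,natbib,hyperref}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Dtest}{\mathcal{D}_{\mathrm{test}}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

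\begin{document}

\begin{center}
{\LARGE FDR control and near-optimal FDP bounds for link prediction under any known graph-independent sampling design\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
\citet{BDMP24} prove that conformal link prediction controls the FDR and admits uniform FDP bounds on an arbitrary graph, provided that the false edges are sampled exchangeably. We obtain both guarantees for every sampling design that, given the training data, is known and does not depend on the graph. The dependence between pairs is unrestricted. The procedure hides the actual mask among simulated ones and computes signed calibration weights in polynomial time. For each such design, no method using the same sample is much more accurate in the worst case over graphs: with probability $1-\delta$, our band at confidence $1-\delta$ has half-width at most $O(\delta^{-1/2})(h+1)$ times a logarithm, where $h$ is the least achievable error on the number of false discoveries at confidence $1-\delta/16$. This characterizes the designs under which that number can be consistently estimated. For some of them, every calibration with nonnegative weights is inconsistent.
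\end{abstract}

\section{Introduction}

Suppose that the status of a pair of nodes, true edge or false edge, has been recorded for only part of a graph, and that a learning algorithm has ranked the remaining pairs. One wishes to know how far down the ranking the predictions can be trusted. \citet{Mar24} proposed to decide this by comparison with a calibration set of observed false edges. \citet{BDMP24} proved that her procedure controls the False Discovery Rate (FDR), and they bounded the False Discovery Proportion (FDP) uniformly over the cut-off. Their proof asks nothing of the graph, since all the randomness it uses comes from the sampling. It does require the pairs to be sampled independently, at a rate that depends only on their status. Networks are often collected otherwise, by surveying whole nodes, groups or regions. \citet[Section 5]{Mar24} suggests that a complicated mechanism with known parameters could be handled by drawing the calibration set so as to imitate it. This raises a general question: under which sampling designs can predicted links be certified on an arbitrary graph, how precisely, and by what procedure?

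In this work we answer this question for all designs that, given the training data, are known and do not depend on the graph. Exchangeability between pairs is replaced by exchangeability between the actual sampling mask and simulated copies of it. A single procedure then controls the FDR and gives uniform FDP bounds in finite samples (Theorem~\ref{th:valid}). It remains valid if further pairs are observed in an arbitrary way.

Our main result is that this procedure is close to the best possible one, design by design (Theorem~\ref{th:opt}). Attach a unit vector to each candidate pair, and measure the distance from the sum of all these vectors to the span of the observed ones. The worst case of a quantile of this distance determines the minimax error on the number of false discoveries, among all estimators, up to factors that depend only on the confidence level, a constant-factor change in the error probability, and one unit. Our band attains this error at all cut-offs at once, with one more logarithmic factor. In particular, if any method can consistently tell whether the FDP of a long list lies above or below a single level, then ours asymptotically matches the oracle cut-off at every level (Corollary~\ref{cor:iff}). Our weights may be negative, and this cannot be avoided. Nonnegative weights, which include the use of a calibration set, lose a square root in the rate under egocentric sampling and are inconsistent under another design (Proposition~\ref{pr:signs}).

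Surveys of link prediction and of conformal multiple testing can be found in \citet{Mar24} and \citet{Du25}. The work closest to ours in technique is that of \citet{CVV20} on estimating a mean from randomly collected data. They compete with estimators that are linear in the data, and leave open how much nonlinear ones can gain. We show that the gain in mean squared error is at most a factor $\pi/2$ (Theorem~\ref{th:pi}).

Section~\ref{sec:setting} presents the model and the procedure. Section~\ref{sec:theory} contains the statements and their proofs. Section~\ref{sec:disc} compares them with earlier work and lists what remains open.

\section{Link prediction under a general design}\label{sec:setting}

\subsection{Model and notation}

The adjacency matrix $A^*$ of the complete graph and the node covariates $X$ are fixed and arbitrary. The graph may be directed or not. We observe $X$, a random sampling matrix $\Omega$, and the entries $A^*_{i,j}$ with $\Omega_{i,j}=1$. The test set $\Dtest$ consists of the other pairs. For a selection $R\subset\Dtest$, let
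\[
\FDP(R)=\frac{|\{(i,j)\in R: A^*_{i,j}=0\}|}{1\vee|R|},\qquad \FDR(R)=\E[\FDP(R)].
\]
We use the following objects.
\begin{itemize}
\item The \emph{training information} $W$ is an observed random variable. The predictor is any function of $W$. It returns a ranked list of $t$ \emph{candidate} pairs whose statuses are not part of $W$. We identify them with $[t]=\{1,\dots,t\}$, the most promising first. All probabilities below are conditional on $W$.
\item We set $y_e=1$ if candidate $e$ is a false edge and $y_e=-1$ if it is a true edge.
\item For $0\le u\le t$, the list with cut-off $u$ is $R(u)=[u]\cap\Dtest$. We write $V(u)$ for the number of false edges in $R(u)$, and $F(u)=\frac12(u+\sum_{e\le u}y_e)$ for the number in $[u]$. The difference $O(u)=F(u)-V(u)$ is observed.
\item The \emph{core} $C\subset[t]$ is a recorded set of observed candidates, namely those delivered by the random design. Other candidates may be observed too, by any mechanism.
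\end{itemize}
We write $\one$ for the all-ones vector, $\ind$ for indicators, and $\preceq$ for the positive semidefinite order.

\subsection{Signed calibration procedure}

A weight vector $w\in\R^t$ supported on $C$ gives the estimate $\frac12(t+\ip wy)$ of $F(t)$, with error $\frac12\ip{w-\one}y$. For a single mask, an unfavourable $y$ makes this error large. We therefore choose weights for many masks together, in such a way that no $y$ is unfavourable to more than a few of them.

Given sets $C_1,\dots,C_J\subset[t]$ and a tolerance $\tau>0$, consider the program
\begin{equation}\label{eq:prog}
\text{minimize}\quad \frac1J\sum_{j=1}^J(1-q_j)+\frac{\tr D}{\tau^2}
\qquad\text{subject to}\quad
\frac1J\sum_{j=1}^J q_j(w_j-\one)(w_j-\one)^\top\preceq D .
\end{equation}
The variables are a diagonal matrix $D$, numbers $q_j\in[0,1]$, and vectors $w_j$ supported on $C_j$. Taking $q_j=0$ amounts to giving up on mask $j$. No edge status enters the program.

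This is a semidefinite program after a change of variables. Replace the $j$-th matrix in the constraint by $G_j$, and require
\begin{equation}\label{eq:lift}
\begin{pmatrix}q_j&g_j^\top\\ g_j&G_j\end{pmatrix}\succeq0,\qquad q_j\le1,\qquad g_{j,e}=-q_j\ \text{ for } e\notin C_j .
\end{equation}
With $w_j=\one+g_j/q_j$, or $w_j=0$ if $q_j=0$, this says that $G_j\succeq q_j(w_j-\one)(w_j-\one)^\top$. Algorithm~\ref{algo} thus runs in time polynomial in $t$, $J$ and $1/\delta$, once the simulated masks, which we call \emph{decoys}, have been drawn.

\begin{algorithm}[ht]
Input: ranked candidates $[t]$, core $C$, observed statuses, an integer $J$, and $\delta\in(0,1)$.\\
1. Draw $J-1$ decoy masks and shuffle them uniformly with $C$. Call the result $C_1,\dots,C_J$, and let $j^*$ be the position of $C$.\\
2. For each $\tau\in[t]$, compute from $(C_1,\dots,C_J)$ alone a feasible point of \eqref{eq:prog} whose value is within $\delta/4$ of the infimum.\\
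3. Let $\wh\tau$ be the smallest $\tau$ for which this value is at most $\delta$, and let $w$ be the corresponding vector $w_{j^*}$. If there is no such $\tau$, set $\wh\tau=t$ and $w=0$.\\
4. With $u^-=\wh\tau\lfloor u/\wh\tau\rfloor$, set
\[
\wh V(u)=\frac12\Big(u+\sum_{e\le u^-}w_ey_e\Big)-O(u),\qquad H=\frac{\wh\tau}2\log_2\frac{4t}{\wh\tau}.
\]
5. For a level $\alpha\in(\delta,1)$, let $\wh u$ be the largest $u\in[t]$ with $\wh V(u)+H\le(\alpha-\delta)(1\vee|R(u)|)$, or $0$ if there is none.\\
Output: the band $\wh V\pm H$ and the selection $R(\wh u)$.
\caption{Link prediction with signed calibration}\label{algo}
\end{algorithm}

\section{FDR and FDP control guarantees}\label{sec:theory}

Validity rests on the first assumption below. Optimality is proved under the second, which implies the first.

\begin{assumption}\label{as:exch}
Given $W$, the core and the $J-1$ decoys are exchangeable.
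\end{assumption}

\begin{assumption}\label{as:known}
Given $W$, the core has a law $\Pi$ that does not depend on $A^*$. The decoys are independent draws from $\Pi$, independent of the core.
\end{assumption}

Here are three situations in which Assumption~\ref{as:known} holds.
\begin{itemize}
\item Units such as pairs, nodes or overlapping groups are drawn independently at known rates, and a coin flip sends each drawn unit to training or to the core. A common unknown rate is also allowed: it suffices to include the number of core units in $W$.
\item The ranking is computed from covariates or external data, and the law of $\Omega$ is unknown but invariant under relabelling of the nodes. Include the isomorphism class of $\Omega$ in $W$, and obtain decoys by relabelling $\Omega$ at random.
\item Seed nodes are drawn and split as in the first item, and links are traced separately from each seed. Then $W$ records the crawls from the training seeds, and the core consists of the candidates incident to the other seeds. The rest of the crawl counts as additional observation.
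\end{itemize}
Assumption~\ref{as:exch} alone also allows exchangeable copies produced by a Markov chain that has not mixed, as in \citet{BC89}.

\subsection{Validity}

\begin{theorem}\label{th:valid}
Let Assumption~\ref{as:exch} hold. For every graph, every predictor and every $J\ge1$,
\begin{equation}\label{eq:band}
\P\big(\forall u\in[t]:\ |\wh V(u)-V(u)|\le H\big)\ge1-\delta .
\end{equation}
On this event, $\FDP(R(u))\le(\wh V(u)+H)/(1\vee|R(u)|)$ for all $u$, and $R(\wh u)$ contains every list $R(u)$ such that $\FDP(R(u))+2H/(1\vee|R(u)|)\le\alpha-\delta$. Moreover, $\FDR(R(\wh u))\le\alpha$.
\end{theorem}

The proof combines exchangeability with a deterministic property of the program, obtained by the dyadic argument of Rademacher and Menshov. For $\tau\in[t]$ and $x\in\R^t$, let $M_\tau(x)$ be the maximum of $|\sum_{e\le u}x_e|$ over the multiples $u\le t$ of $\tau$, and let $L_\tau=1+\lfloor\log_2(t/\tau)\rfloor$.

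\begin{lemma}\label{le:chain}
Let $\tau\in[t]$ and $L=L_\tau$.
\begin{itemize}
\item[(i)] There is a family $\cI$ of intervals, covering each point of $[t]$ at most $L$ times, such that $M_\tau(x)^2\le L\sum_{I\in\cI}(\sum_{e\in I}x_e)^2$ for all $x\in\R^t$.
\item[(ii)] Take a feasible point of \eqref{eq:prog} with value at most $\delta$, and any $b\in[-1,1]^t$. Put $x_{j,e}=(w_{j,e}-1)b_e$. Then $M_\tau(x_j)>L\tau$ for at most $\delta J$ indices $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cI$ consist of the intervals $(i\tau2^l,(i+1)\tau2^l]$ contained in $[t]$, for integers $i\ge0$ and $0\le l<L$. By the binary expansion of $k$, a prefix $[k\tau]\subset[t]$ is a disjoint union of at most $L$ of them. The Cauchy--Schwarz inequality gives (i).

For (ii), test the constraint in \eqref{eq:prog} against the vector $b$ restricted to $I$. This gives $\frac1J\sum_jq_j(\sum_{e\in I}x_{j,e})^2\le\sum_{e\in I}D_{e,e}$. By (i), $\frac1J\sum_jq_jM_\tau(x_j)^2\le L^2\tr D$. Hence
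\[
\frac1J\sum_j\ind\{M_\tau(x_j)>L\tau\}\le\frac1J\sum_j\Big(1-q_j+q_j\frac{M_\tau(x_j)^2}{L^2\tau^2}\Big)\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:valid}]
Condition on $(C_1,\dots,C_J)$. This fixes $\wh\tau$ and all the vectors $w_j$, while $j^*$ is uniform on $[J]$ by Assumption~\ref{as:exch}. By Lemma~\ref{le:chain}, for any fixed $b\in[-1,1]^t$,
\begin{equation}\label{eq:max}
\P\Big(\forall u\in[t]:\ \Big|\sum_{e\le u^-}(w_e-1)b_e\Big|\le L_{\wh\tau}\,\wh\tau\Big)\ge1-\delta .
\end{equation}
In the fallback case $\wh\tau=t$, $w=0$, the inequality holds surely. Take $b=y$. We have
\[
2\big(\wh V(u)-V(u)\big)=\sum_{e\le u^-}(w_e-1)y_e-\sum_{u^-<e\le u}y_e ,
\]
and the last sum has fewer than $\wh\tau$ terms. Since $(L_{\wh\tau}+1)\wh\tau\le2H$, we obtain \eqref{eq:band}. The observations outside the core do not appear in this identity, which is why they may be arbitrary.

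On the event in \eqref{eq:band}, $V(u)\le\wh V(u)+H\le V(u)+2H$ for all $u$. This gives the FDP bound, the inclusion, and $\FDP(R(\wh u))\le\alpha-\delta$. Off this event the FDP is at most $1$, so the FDR is at most $\alpha$.
\end{proof}

The upper bounds extend to a two-stage model that contains the one of \citet{BDMP24}. Suppose that the design delivers a recorded set $C^+$ of \emph{attempted} pairs, with $C=C^+\cap[t]$, and that not every attempt is reported. Suppose that the reported false edges of $C^+$ form a set $\Dcal$ which is uniform among the subsets of false edges of $C^+$ of its size $\ell$, conditionally on $\ell$, $C^+$ and Step~1. True edges may be reported in any way. This covers double standard sampling inside $C^+$, with unknown rates. Steps~1--3 use no statuses, so they can still be run.

\begin{proposition}\label{pr:double}
In this model, under Assumption~\ref{as:exch}, with probability at least $1-2\delta$, for all $u\in[t]$,
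\[
V(u)\le\frac{|C^+|}{\ell}\Big(\sum_{e\le u^-,\ e\in\Dcal}w_e\Big)_+-O(u)+2H+L_{\wh\tau}\|w\|_2\sqrt{\frac{|C^+|}{\ell\delta}} ,
\]
where the bound is infinite if $\ell=0$. Selecting the longest list whose resulting FDP bound is at most $\alpha-2\delta$ controls the FDR at level $\alpha>2\delta$.
\end{proposition}

\begin{proof}
Let $b_e=\ind\{y_e=1\}$. By \eqref{eq:max}, with probability at least $1-\delta$ we have $F(u)\le\sum_{e\le u^-}w_eb_e+2H$ for all $u$. Now condition on $\ell\ge1$, $C^+$ and Step~1. Each false edge of $C^+$ belongs to $\Dcal$ with the same probability $p\ge\ell/|C^+|$. Put $x_e=w_e(\ind\{e\in\Dcal\}/p-b_e)$. By the variance formula for sampling without replacement, $\sum_{e\in I}x_e$ is centred with variance at most $\sum_{e\in I}w_e^2/p$. Lemma~\ref{le:chain}(i) gives $\E M_{\wh\tau}(x)^2\le L_{\wh\tau}^2\|w\|_2^2/p$. Markov's inequality and $1/p\le|C^+|/\ell$ yield the bound. FDR control follows as in Theorem~\ref{th:valid}.
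\end{proof}

In the setting of \citet{BDMP24}, $C^+$ is the set of all pairs not used for training. One may then take $w=\one$, and the first term is the usual rescaled count of calibration edges above the cut-off.

\subsection{Optimality for every design}

From now on the statuses in the core are all observed. Let $\Pi$ be any law on the subsets of $[t]$. For $\omega\subset[t]$, let $V_\omega$ be the number of false edges in $[t]\setminus\omega$, and let $y_\omega=(y_e)_{e\in\omega}$. Our benchmark is
\[
h(\delta)=\inf\Big\{h\ge0:\ \exists\,\widetilde V\ \text{ such that }\ \max_{y\in\{-1,1\}^t}\P_{C\sim\Pi}\big(|\widetilde V(C,y_C)-V_C|>h\big)\le\delta\Big\}.
\]
The estimator $\widetilde V$ is any randomized function. It may be tailored to $\Pi$, it faces no computational limit, and it has to handle the single cut-off $t$ only. When the whole sampling is independent of the graph and no candidate outside the core is observed, $h(\delta)$ is the best accuracy that can be guaranteed conditionally on $W$.

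Let $\cK$ be the set of $t\times t$ correlation matrices, that is, positive semidefinite matrices with unit diagonal. For $\Sigma\in\cK$, define
\[
v_\Sigma(\omega)=\min\big\{z^\top\Sigma z:\ z\in\R^t,\ z_e=1\text{ for all }e\notin\omega\big\}.
\]
If $\Sigma$ is the Gram matrix of unit vectors $\phi_1,\dots,\phi_t$, this is the squared distance from $\sum_e\phi_e$ to the span of $(\phi_e)_{e\in\omega}$. The \emph{radius} of the design is
\[
\rho(\delta)=\min\big\{s\ge0:\ \P_{C\sim\Pi}(v_\Sigma(C)>s^2)\le\delta\ \text{ for all }\Sigma\in\cK\big\}.
\]
The main result of the paper is the following.

\begin{theorem}\label{th:opt}
\emph{(i)} For every law $\Pi$ and every $\delta\in(0,1/4)$,
\begin{equation}\label{eq:sandwich}
\frac{\rho(4\delta)}{23}-1\ \le\ h(\delta)\ \le\ \frac{\rho(\delta/2)}{\sqrt{2\delta}} .
\end{equation}
\emph{(ii)} Let Assumption~\ref{as:known} hold, let $\delta\in(0,1)$, and let $J\ge12\delta^{-1}\big(t^2\log(3t)+\log(1/\delta)\big)$. With probability at least $1-\delta$, Algorithm~\ref{algo} satisfies
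\begin{equation}\label{eq:tau}
\wh\tau\ \le\ 1+\frac{3\rho(\delta/4)}{\sqrt\delta}\ \le\ \frac{70\,\big(h(\delta/16)+1\big)}{\sqrt\delta}.
\end{equation}
\end{theorem}

Recall that the half-width of the band is $H=\frac12\wh\tau\log_2(4t/\wh\tau)$. The proof relies on two lemmas. The first says that whenever the program fails, a single correlation matrix witnesses the failure.

\begin{lemma}\label{le:dual}
The infimum of \eqref{eq:prog} equals $\sup_{\Sigma\in\cK}\frac1J\sum_j\min\{1,v_\Sigma(C_j)/\tau^2\}$. The same holds if the coefficients $1/J$ are replaced by any probability vector.
\end{lemma}

\begin{proof}
For a symmetric matrix $G$, semidefinite duality gives
\[
\min\{\tr D:\ D\text{ diagonal},\ D\succeq G\}=\max_{\Sigma\in\cK}\tr(\Sigma G),
\]
both problems being strictly feasible. So the infimum of \eqref{eq:prog} is
\[
\inf\ \max_{\Sigma\in\cK}\ \frac1J\sum_j\Big(1-q_j+\frac{\tr(\Sigma G_j)}{\tau^2}\Big),
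\]
where the infimum runs over the convex set \eqref{eq:lift}. The objective is affine in each argument, and $\cK$ is convex and compact. By the minimax theorem \citep{Sion58}, the two operations can be exchanged. For fixed $\Sigma$ and $q_j$, the least value of $\tr(\Sigma G_j)$ is $q_jv_\Sigma(C_j)$. Minimizing over $q_j\in[0,1]$ gives the claim.
\end{proof}

The second lemma turns such a witness into a random graph that defeats every estimator. The essential point is that the law of this graph does not depend on the mask.

\begin{lemma}\label{le:hard}
For every $\Sigma\in\cK$ there is a random $y\in\{-1,1\}^t$ with the following property. For every $\omega\subset[t]$, every $h\ge0$ with $\sqrt{v_\Sigma(\omega)}\ge23(h+1)$, and every randomized function $\widetilde V$ of $y_\omega$,
\[
\P\big(|\widetilde V-V_\omega|>h\big)\ge\tfrac14 .
\]
\end{lemma}

\begin{proof}
We would like the statuses to be Gaussian with covariance $\Sigma$, but they must be bounded. Truncation may move the total by an amount of order $t$, which can be far larger than $\sqrt{v_\Sigma(\omega)}$. We therefore first modify $\Sigma$ so that it dominates the covariance of its own truncation error.

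\emph{Step 1: a fixed point.} Let $c(s)=\max(-3,\min(s,3))$ and $r(s)=s-c(s)$, applied to vectors coordinatewise. With $\varphi$ the standard normal density, put
\[
\eta=\int r(s)^2\varphi(s)\,ds=2\int_0^\infty s^2\varphi(3+s)\,ds\le2\varphi(3)\int_0^\infty s^2e^{-3s}\,ds=\frac{4\varphi(3)}{27}<\frac1{1500}.
\]
For $\Gamma\in\cK$, let $Q(\Gamma)=\E[r(x)r(x)^\top]$ with $x\sim N(0,\Gamma)$. Then $Q(\Gamma)/\eta\in\cK$. The map $Q$ is continuous, because $r$ is Lipschitz and $\Gamma\mapsto\Gamma^{1/2}$ is continuous. Thus $\Gamma\mapsto\frac12\Sigma+\frac1{2\eta}Q(\Gamma)$ is a continuous map of the convex compact set $\cK$ into itself. By Brouwer's theorem it has a fixed point $\Gamma$, and then
\begin{equation}\label{eq:fix}
\Sigma\preceq2\Gamma,\qquad Q(\Gamma)\preceq2\eta\,\Gamma .
\end{equation}
Draw $x\sim N(0,\Gamma)$ and, independently, i.i.d.\ uniform variables $U_e$ on $[0,1]$. Set $y_e=1$ if $U_e\le\frac12+\frac16c(x_e)$, and $y_e=-1$ otherwise.

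\emph{Step 2: the conditional mean cannot be located.} Fix $\omega$, $h$ and $\widetilde V$. Let $z$ attain $v=v_\Gamma(\omega)$. By \eqref{eq:fix}, $v\ge v_\Sigma(\omega)/2$, so $\sqrt v/16\ge h+1$. The first-order conditions for $z$ read $(\Gamma z)_e=0$ for $e\in\omega$. Hence $G=\ip zx\sim N(0,v)$ is independent of $x_\omega$. Let
\[
m=\sum_{e\notin\omega}\Big(\frac12+\frac{c(x_e)}6\Big).
\]
Since $z_e=1$ outside $\omega$,
\[
6(m-\widetilde V)=G-\ip z{r(x)}-\Psi,\qquad\text{where}\quad \Psi=6\widetilde V-3(t-|\omega|)+\sum_{e\in\omega}z_ec(x_e).
\]
The variable $\Psi$ is a function of $x_\omega$, $U_\omega$ and the randomization of $\widetilde V$. It is therefore independent of $G$, and $\P(|G-\Psi|\le\sqrt v/2)\le(2\pi)^{-1/2}<0.4$. By \eqref{eq:fix}, $\E\ip z{r(x)}^2\le2\eta v$, so $\P(|\ip z{r(x)}|>\sqrt v/8)\le128\eta<0.1$. With probability at least $1/2$ neither event occurs, and then
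\begin{equation}\label{eq:far}
|m-\widetilde V|>\sqrt v/16\ge h+1 .
\end{equation}

\emph{Step 3: from the mean to the count.} Given $x$, $U_\omega$ and $\widetilde V$, the count $V_\omega$ is a sum of independent Bernoulli variables, with mean $m$. Such a sum is at least $\lfloor m\rfloor$ with probability at least $1/2$, and at most $\lceil m\rceil$ with probability at least $1/2$ \citep{JS68}. On the event \eqref{eq:far}, the conditional probability that $|V_\omega-\widetilde V|>h$ is thus at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
For the lower bound in \eqref{eq:sandwich}, take $h>h(\delta)$, an estimator with this accuracy, and $\Sigma\in\cK$. Draw $y$ as in Lemma~\ref{le:hard}, independently of $C$. Conditioning first on $y$ and then on $C$ gives
\[
\delta\ \ge\ \P\big(|\widetilde V-V_C|>h\big)\ \ge\ \tfrac14\,\P\big(v_\Sigma(C)>23^2(h+1)^2\big).
\]
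Hence $\rho(4\delta)\le23(h+1)$, and we let $h$ decrease to $h(\delta)$.

For the upper bound, take $\tau>\rho(\delta/2)\sqrt{2/\delta}$. Apply Lemma~\ref{le:dual} to the sets in the support of $\Pi$, weighted by their probabilities. The infimum is at most $\delta/2+\rho(\delta/2)^2/\tau^2<\delta$. A feasible point with value at most $\delta$ gives functions $q(C)$ and $w(C)$ such that, for all $y$,
\[
\P\big(|\ip{w(C)-\one}y|>\tau\big)\le\E[1-q(C)]+\frac{y^\top Dy}{\tau^2}\le\delta .
\]
So $F(t)$, and therefore $V_C$, is estimated within $\tau/2$. This proves (i).

For (ii), let $s=\rho(\delta/4)$. Given $\Sigma\in\cK$, round its entries to the nearest multiples of $1/t$. The resulting symmetric matrix $\Sigma^\sharp$ has unit diagonal, and $\|\Sigma-\Sigma^\sharp\|_{\mathrm{op}}\le1$. The matrix $\Sigma'=(\Sigma^\sharp+I)/2$ therefore satisfies $\Sigma\preceq2\Sigma'$. It belongs to $\cK$, and $v_\Sigma\le2v_{\Sigma'}$. There are at most $(3t)^{t^2}$ such matrices $\Sigma'$.

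The sets $C_j$ are i.i.d.\ with law $\Pi$. For each $\Sigma'$, the number of indices with $v_{\Sigma'}(C_j)>s^2$ is binomial with mean at most $J\delta/4$. By Chernoff's bound it exceeds $J\delta/2$ with probability at most $e^{-J\delta/12}$. By the choice of $J$, with probability at least $1-\delta$ this happens for no $\Sigma'$. Lemma~\ref{le:dual} then bounds the infimum of \eqref{eq:prog} by $\delta/2+2s^2/\tau^2$, which is below $3\delta/4$ when $\tau\ge3s/\sqrt\delta$. Every such $\tau\in[t]$ is accepted in Step~3. As $\wh\tau\le t$ in any case, the first inequality in \eqref{eq:tau} follows. The second follows from (i) applied with $\delta/16$.
\end{proof}

Selecting links at a given level looks easier than estimating the FDP, since it only requires a comparison with that level. The next result shows that, asymptotically, the two tasks are possible under the same designs.

\begin{corollary}\label{cor:iff}
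Consider a sequence of designs satisfying Assumption~\ref{as:known}, with $t\to\infty$, in which the observed candidates are exactly the core. Write $R=R(t)$ and $V=V(t)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\rho(\delta)=o(t)$ for every fixed $\delta\in(0,1)$.
\item[(b)] For some sequence $\delta\to0$, with $J$ as in Theorem~\ref{th:opt}, we have $H/t\to0$ in probability.
\item[(c)] For some $\alpha\in(0,1)$ there are randomized decisions $\psi(C,y_C)\in\{0,1\}$ such that, for every $\varepsilon>0$,
\[
\max_y\Big[\P\big(\psi=1,\ V>\alpha|R|+\varepsilon t\big)+\P\big(\psi=0,\ V<\alpha|R|-\varepsilon t\big)\Big]\to0 .
\]
\end{itemize}
When they hold, fix any $\alpha\in(0,1)$ and $\varepsilon>0$. With probability tending to one, uniformly over graphs, the selection of the algorithm in (b) contains every list with $|R(u)|\ge\varepsilon t$ and $\FDP(R(u))\le\alpha-\varepsilon$.
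\end{corollary}

\begin{proof}
Under (a), let $\delta\to0$ so slowly that $\rho(\delta/4)/(t\sqrt\delta)\to0$. Then \eqref{eq:tau} gives (b). The law of $H$ does not depend on the graph. So (b) and Theorem~\ref{th:valid} give the last claim, and also (c) with $\psi=\ind\{\wh V(t)\le\alpha|R|\}$.

Assume (c). Let $\kappa=\min(\alpha,1-\alpha)$ and fix an integer $k\ge1$. For each $\theta\in\{0,1/k,\dots,1\}$, define new statuses by declaring each $e$ false, independently, with probability $\alpha+\kappa(\ind\{y_e=1\}-\theta)$. The new statuses are independent of $C$, and those in $C$ can be generated from $y_C$. Let $\psi_\theta$ be the decision applied to them. Given $C$, the new number of false edges in $R$ has mean $\alpha|R|+\kappa(V-\theta|R|)$ and variance at most $t$.

Apply Chebyshev's inequality and (c) with $\varepsilon=\kappa/(2k)$. With probability tending to one, uniformly in $y$, the following holds for all $\theta$ in the grid: $\psi_\theta=1$ implies $V\le\theta|R|+t/k$, and $\psi_\theta=0$ implies $V\ge\theta|R|-t/k$. Let $\wh\theta$ be the smallest $\theta$ with $\psi_\theta=1$, or $1$ if there is none. On this event, $|V-\wh\theta|R||\le2t/k$. As $k$ is arbitrary, $h(\delta)=o(t)$ for every $\delta$, and \eqref{eq:sandwich} gives (a).
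\end{proof}

For the mean squared error, the comparison between linear and arbitrary estimators holds with a small constant, and the target may depend on the mask.

\begin{theorem}\label{th:pi}
Let $(C,a)$ be an observed random pair with a known, finitely supported law, where $C\subset[t]$ and $a\in\R^t$. Let $r_{\mathrm{all}}$ be the minimax mean squared error for estimating $\ip ay$ from $(C,a,y_C)$, over $y\in\{-1,1\}^t$. Let $r_{\mathrm{lin}}$ be the same quantity for estimators $\ip{w(C,a)}y$ with $w$ supported on $C$. Then
\[
r_{\mathrm{all}}\le r_{\mathrm{lin}}\le\frac\pi2\,r_{\mathrm{all}} .
\]
The same holds over $y\in[-1,1]^t$.
\end{theorem}

\begin{proof}
Let $v_\Sigma(C,a)$ be the minimum of $(a-w)^\top\Sigma(a-w)$ over $w$ supported on $C$. Since $yy^\top\in\cK$, the minimax theorem gives
\[
r_{\mathrm{lin}}\le\inf_{w(\cdot)}\max_{\Sigma\in\cK}\E\big[(a-w)^\top\Sigma(a-w)\big]=\sup_{\Sigma\in\cK}\E\,v_\Sigma(C,a).
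\]
Fix $\Sigma$, draw $x\sim N(0,\Sigma)$ independently of $(C,a)$, and set $y_e=\sign(x_e)$. Condition on $(C,a)$. Let $G$ be the residual in the regression of $\ip ax$ on $x_C$, so that $\E G^2=\E[\ip axG]=v$, with $v=v_\Sigma(C,a)$. Any estimator $T$ is independent of $G$. Regressing $G$ on $x_e$ shows that $\E[y_eG]=\sqrt{2/\pi}\,\E[x_eG]$. If $T$ has finite risk, it follows that
\[
\E\big[(\ip ay-T)G\big]=\sqrt{2/\pi}\;v .
\]
By the Cauchy--Schwarz inequality, $\E(\ip ay-T)^2\ge2v/\pi$. Averaging over $(C,a)$ proves the result. Passing to $[-1,1]^t$ leaves $r_{\mathrm{lin}}$ unchanged, by convexity, and cannot decrease $r_{\mathrm{all}}$.
\end{proof}

\subsection{Negative weights are needed}

Call an estimator of $F(t)$ \emph{weighted} if it has the form $\beta+\sum_{e\in C}w_e\ind\{y_e=1\}$, where $(\beta,w)$ may depend on the sampling and on extra randomness, but not on $y$. Call it \emph{positive} if moreover $w\ge0$. Drawing a calibration set from the observed pairs, counting its false edges with nonnegative weights and adding $O(t)$ gives a positive estimator, as long as the set and the weights are chosen without looking at the statuses of the candidates.

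\begin{proposition}\label{pr:signs}
\emph{(i) Egocentric sampling.} In an undirected graph, survey each of the $n$ nodes independently with probability $p$, and observe the pairs with a surveyed endpoint. For any set of candidates, some weighted estimator has mean squared error at most $t/(4p^2)$ on every graph. If all $t=\binom n2$ pairs are candidates and $1/n\le p\le1/16$, every positive estimator has mean squared error at least $t^2/(2048\,np)$ on some graph.

\emph{(ii) Sampling a random ball.} Index $t=2^d$ candidates by feature vectors $x\in\{-1,1\}^d$, with $d\ge500$. Let $C=\{x:\ip Ux\ge d/8\}$, with $U$ uniform on $\{-1,1\}^d$. Some weighted estimator has root mean squared error at most $2t^{1-1/500}$ on every graph. Every positive estimator has, on some graph, an error of at least $t/64$ with probability at least $1/64$.
\end{proposition}

In (i), with all pairs as candidates, the error relative to $t$ is thus $O((np)^{-1})$ with signed weights, and at least of order $(np)^{-1/2}$ without them.

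\begin{proof}
The error of a weighted estimator is $\beta'+\frac12\ip{w-\one}y$, where $\beta'$ does not depend on $y$. For the upper bounds we choose $\beta$ so that $\beta'=0$. For the lower bounds, note that the average of the squared errors at $y$ and at $-y$ is at least $\frac14\ip{w-\one}y^2$. Write $T=\sum_ew_e$.

(i) Let $\xi_i=\ind\{i\text{ surveyed}\}/p-1$ and $w_{ij}=1-\xi_i\xi_j$. This weight vanishes when neither endpoint is surveyed. The products $\xi_i\xi_j$ are orthogonal, with second moment $(1-p)^2/p^2$. This gives the upper bound.

Let a positive estimator have worst-case mean squared error $r$. Then $\E\ip{w-\one}y^2\le4r$ for all $y\in\{-1,1\}^t$, and by convexity for all $y\in[-1,1]^t$. Apply this to $y=\one$, and to $y_{ij}=(f_i+f_j)/2$ with independent uniform signs $f_i$. With $T_i=\sum_{j\ne i}w_{ij}$, we get
\[
\E\Big[(T-t)^2+\frac14\sum_i(T_i-n+1)^2\Big]\le8r .
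\]
With probability at least $1/2$, at most $2np\le n/8$ nodes are surveyed. Suppose this is the case. If $T<t/2$, the first term is at least $t^2/4$. Otherwise, positivity gives $\sum_{i\text{ surveyed}}T_i\ge T\ge t/2$, so that $\sum_{i\text{ surveyed}}(T_i-n+1)\ge t/4$. By the Cauchy--Schwarz inequality, the second term is then at least $t^2/(128np)$. Hence $8r\ge t^2/(256np)$.

(ii) Let $k=\lfloor d/500\rfloor$, and let $\theta_0,\dots,\theta_k$ be equally spaced from $1/4$ to $1/3$. Let $\lambda_l=\prod_{i\ne l}\theta_i/(\theta_i-\theta_l)$ be the Lagrange coefficients for extrapolation to $0$. Then
\[
\sum_l|\lambda_l|\le\sum_l\frac{(4k)^k}{l!\,(k-l)!}=\frac{(8k)^k}{k!}\le22^k .
\]
Put $\mu_s=\sum_l\lambda_l\theta_l^s$. We have $\mu_0=1$ and $\mu_s=0$ for $1\le s\le k$. For $s>k$, the remainder formula for polynomial interpolation gives $|\mu_s|\le\binom s{k+1}3^{-s}\le2^{-k}$. Let $P_\theta(x)=\prod_i(1+\theta U_ix_i)/2$, and define
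\[
w_x=t\,\ind\{x\in C\}\sum_l\lambda_lP_{\theta_l}(x).
\]
Expand $y_x=\sum_{S\subset[d]}\wh y(S)\prod_{i\in S}x_i$. Without the indicator, $\ip{w-\one}y/t$ would equal $\sum_{S\ne\emptyset}\mu_{|S|}\wh y(S)\prod_{i\in S}U_i$, whose $L^2$ norm is at most $2^{-k}$ by Parseval's identity. By Hoeffding's inequality, each $P_{\theta_l}$ has mass at most $e^{-d/128}$ outside $C$. The indicator therefore changes this quantity by at most $22^ke^{-d/128}\le2^{-k}$. The root mean squared error is at most $2^{-k}t\le2t^{1-1/500}$.

Now let $w\ge0$. If $|T-t|\ge t/2$, the error is at least $t/4$ at one of $\pm\one$. Otherwise, let $y^{(i)}_x=x_i$ and $m_i=\ip{w-\one}{y^{(i)}}=\sum_xw_xx_i$. Since $w$ is nonnegative and supported on $C$, we have $\sum_iU_im_i\ge dT/8$ and $|m_i|\le T$. So at least $d/16$ indices satisfy $|m_i|\ge T/16\ge t/32$. For each of them, the error is at least $t/64$ at one of $\pm y^{(i)}$. Draw $y$ uniformly from $\{\pm\one\}$ with probability $1/2$, and uniformly from $\{\pm y^{(i)}:i\le d\}$ otherwise. In both cases above, the error is at least $t/64$ with conditional probability at least $1/64$. By averaging, the claim holds for some fixed $y$.
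\end{proof}

\begin{remark}
The width $H$ is computed from masks alone, so the accuracy that a planned survey will offer for a given ranking can be assessed by simulation beforehand. The band has the same width at all $u\le t$. For narrower bounds near the top of the ranking, run the algorithm for several values of $t$ and divide $\delta$ among them.
\end{remark}

\section{Discussion}\label{sec:disc}

\textbf{Comparison to conformal link prediction.} \citet{BDMP24} reduce their problem to exchangeable scores, for which uniform FDP bounds are available \citep{GBR24}; see also \citet{SJC26}. When that reduction applies, those methods are cheaper than ours and depend much better on $\delta$. For other sampling mechanisms, \citet{GBM23} weight independently sampled entries, and \citet{LYLZ26} study dyadic regression under complex missingness. Both concern the coverage of prediction sets. \citet{Du25} control the FDR for any mask independent of the network, assuming that the network follows a graphon model, and use calibration sets built row by row. Their assumptions and ours are not nested. We are not aware of an earlier FDP bound for link prediction that is valid on every graph and near-optimal for every known graph-independent design.

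\medskip\noindent
\textbf{Comparison to \citet{CVV20}.} These authors introduced the worst-case expected error for data collected by a known random process. They also solve a semidefinite program over simulated samples, and they obtain weights whose mean squared error is within $\pi/2$ of the best \emph{linear} estimator. \citet{BC21} gives faster algorithms. Program \eqref{eq:prog} is a truncated relative of theirs. What we add is the comparison with all estimators, in Theorems~\ref{th:opt} and~\ref{th:pi}, and a finite-sample band that is uniform over the cut-off. The near-optimality of linear rules recalls the result of \citet{Don94} for Gaussian noise, although here there is no noise other than the sampling.

\medskip\noindent
\textbf{Other borrowed ideas.} The constant $\pi/2$ comes from Gaussian sign rounding, as in \citet{Nes98}. Splitting a Gaussian variable into a bounded part and a small remainder is a classical way of proving Grothendieck's inequality \citep[Section 3.5]{Ver18}. The fixed point in Lemma~\ref{le:hard} makes that remainder small for all masks at once. Hiding the data among simulated copies is the principle of Monte Carlo tests \citep{BC89}. \citet{KW18} found that signed weights can improve on the Horvitz--Thompson estimator under neighbourhood sampling, and Proposition~\ref{pr:signs}(i) is an instance of this effect. Part (ii) uses signed extrapolation in the spirit of \citet{GT56}.

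\medskip\noindent
\textbf{Limitations.} Optimality is in the worst case over graphs and conditional on the training information, so it does not say how the data should be split. We claim no optimality when extra or status-dependent observations are present. The converse in Corollary~\ref{cor:iff} concerns the realized FDP, and we prove no converse for FDR control alone. The program has polynomial but large size, and we report no experiments. Finally, we do not know whether one efficient procedure can be near-optimal for every design without the factor $\delta^{-1/2}$ in \eqref{eq:tau}.

\end{document}
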